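# FROM ZERO LOSS TO ALL LENGTHS: A LOGARITHMIC THRESHOLD IN RECURRENT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear RNN of width $h$ can fit every sequence up to length almost $h$ and still fail one step later. We show that such solutions are exceptional. Fix any regular language, or more generally any weighted automaton, with $n$ states over $d\ge2$ letters, and condition the Gaussian initialization of a wide network on vanishing training loss. At training length $\log_d h+2n$, the error vanishes at every length. Below $\log_d h-O(1)$, the network fails immediately past its horizon. The result needs no hidden-state augmentation, state labels, or norm minimization. For state tracking with a frozen encoder and decoder, we locate the transition exactly: it occurs when the number of visited hidden states reaches the number of decoder-invisible dimensions. We then prove a worst-case counterpart. Every interpolator that differs from its random initialization by a rank-$\rho$ update plus an update of small operator norm is exact at all lengths once the horizon exceeds $n+O(\rho+\log h)$, whatever algorithm produced it.

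## 1 INTRODUCTION

A recurrent network applies one transition rule at every step, so it can be run on inputs of any length. Training examines only short inputs, and networks that fit them often fail on longer ones (Delétang et al., 2023). Buitrago & Gu (2025) attribute such failures to hidden states that training never explores. How long, then, must the training sequences be?

For linear RNNs with input-dependent transitions, which are weighted automata (Rabusseau et al., 2019), the worst-case answer is classical. A network of width $h$ that matches an $n$-state target up to length $h+n-1$ matches it everywhere (Berstel & Reutenauer, 2011), and linear dependence on $h$ is unavoidable. Kamber & Parhi (2026) show how freely the minimizers of a wide time-invariant RNN can behave beyond the horizon. Shorter horizons are known to suffice under additional structure, such as explicit minimization of the number of states (Chen et al., 2025), or a single symmetric transition with a balanced teacher and initialization (Cohen-Karlik et al., 2023).

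Our starting point is Anonymous (2027), who study modular addition with a frozen encoder and decoder. They observe that zero loss can leave decoder-invisible directions unconstrained. They recover length generalization by adding labeled initial states, with one random direction for each invisible dimension. This requires knowing which task state a hidden vector represents. It also leaves open whether the bad solutions it removes were common to begin with.

Two other lines of work bear on this question. The first studies random interpolators (Chiang et al., 2023; Buzaglo et al., 2024). Yoshida et al. (2025) prove that they reach zero test error beyond a sample threshold, provided the inputs are drawn independently from a density. Here the inputs are discrete and fixed, and every test input lies outside the training support. The second shows that products of about $2\log_d h$ generic matrices span the matrix algebra (Klep & Špenko, 2016; Jia & Capel, 2024). This does not settle the question either, because interpolators form a set of measure zero, on which generic statements can fail.

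**Our contributions.** We show that the branching of input sequences supplies coverage by itself after logarithmically many steps.

1. **A threshold for typical interpolators.** For every finite-state target, typical interpolators pass from memorization to generalization at all lengths at horizon $\log_d h+O(1)$, with a target-dependent constant (Theorem 3.2). In the model of Anonymous (2027) without augmentation, we determine the transition to within one hidden unit (Theorem 3.1).
2. **A guarantee for all interpolators near initialization.** A horizon of $n+O(\rho+\log h)$ forces exactness whenever training changes at most $\rho$ singular directions appreciably. The guarantee extends to nonzero loss, and both terms in $\rho+\log h$ are necessary (Theorem 4.1, Proposition 4.1).

## 2 SETUP

### 2.1 Finite-State Tasks

Inputs are words $w=a_1\cdots a_t$ over $\{1,\dots,d\}$, with $d\ge2$. For matrices indexed by letters, write $P_w=P_{a_t}\cdots P_{a_1}$. There are $W_j=1+d+\dots+d^j$ words of length at most $j$. A *target* is a nonzero function
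$$f_\star(w)=O_\star P_wE_\star\in\mathbb R^{q\times p},\qquad P_a\in\mathbb R^{n\times n},$$
with $n$ minimal. Here $p$ counts initial states and $q$ counts outputs. Membership in a regular language is a target with $p=q=1$, and $n$ is at most the number of states of its automaton.

Let $\ell_{\rm in}$ be the least $j$ for which the columns of $P_wE_\star$, $|w|\le j$, span $\mathbb R^n$. Define $\ell_{\rm out}$ in the same way from the rows of $O_\star P_w$. Minimality gives $\ell_{\rm in},\ell_{\rm out}\le n-1$, so
$$\ell:=\ell_{\rm in}+\ell_{\rm out}+2\le2n .$$

### 2.2 Wide Linear RNN

A network $\theta=(E,R_1,\dots,R_d,O)$ of width $h=n+k$ computes $f_\theta(w)=OR_wE$. Its errors are
$$\mathcal E_t=d^{-t}\sum_{|w|=t}\|f_\theta(w)-f_\star(w)\|_F^2,\qquad \mathcal E^{(T)}=\sum_{t=0}^T\mathcal E_t .$$
The training loss at horizon $L$ is $\mathcal E^{(L)}$. An *interpolator* has zero training loss, and it is *exact* if $f_\theta=f_\star$ on all words.

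**Two models.** In the *trainable model*, all of $\theta$ is free. In the *frozen model*, $p=q=n$, $f_\star(w)=P_w$, and $O=E^\top=(I_n,0)$ is fixed. When $n=d$ and the $P_a$ are cyclic shifts, this is the model of Anonymous (2027), and $\mathcal E^{(L)}$ is a constant multiple of their reset-state loss.

**Initialization.** Under $\mathbb P$, the free entries are independent centered Gaussians. Recurrent entries have variance $\varepsilon^2/h$, for an arbitrary gain $\varepsilon>0$. Each of $E$ and $O$ may have any fixed positive entry variance.

## 3 FROM ZERO LOSS TO TYPICAL LENGTH GENERALIZATION

We define a typical interpolator by conditioning the initialization on a small loss:
$$\mathbb P_\delta=\mathbb P\big(\cdot\mid\mathcal E^{(L)}\le\delta^2\big).$$
All limits in this section are taken with the target, width, and horizon fixed.

**Definition 3.1.** *Typical interpolators* generalize *if, for every $T$ and $\eta>0$,*
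$$\mathbb P_\delta\big(\mathcal E^{(T)}\le\delta^{2-\eta}\big)\to1\qquad(\delta\downarrow0).$$
*They* memorize *if $\mathbb P_\delta(\mathcal E^{(L+1)}\ge\delta^{\eta})\to1$ for every $\eta>0$.*

In the first case the error at every length decays essentially as fast as the training loss, and every weak limit of $\mathbb P_\delta$ is supported on exact networks. In the second, no power of the training accuracy survives one more step.

### 3.1 The Exact Coverage Threshold

In the frozen model, the training rollouts visit $N_L=n(d^2+\dots+d^{L-1})$ hidden states at steps $2,\dots,L-1$, counted by initial state and prefix.

**Theorem 3.1 (Coverage by counting).** *Consider the frozen model with arbitrary $P_a$, $k\ge7dn$, and $L\ge2$. Typical interpolators generalize if $N_L\ge k$, and memorize if $N_L\le k-2$.*

The proof is in Appendix B.1. For addition modulo $d$, the condition reads
$$d^3+\dots+d^L\ge h-d .$$
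This is the coverage condition of Anonymous (2027), with the network's own states taking the place of the added directions. For $d=10$ and $h=10{,}000$, typical interpolators memorize at $L=3$ and generalize at $L=4$. Excluding every inexact interpolator would require $L=9{,}991$.

To see where the threshold comes from, write $R_a=\left(\begin{smallmatrix}A_a&B_a\\C_a&D_a\end{smallmatrix}\right)$. Stack the $B_a$ into $B\in\mathbb R^{m_1\times k}$ and concatenate the $C_a$ into $C\in\mathbb R^{k\times m_2}$, where $m_1=m_2=dn$. Zero loss means that $A_a=P_a$ and that $BD_wC=0$ for the first $W=W_{L-2}$ words. Meeting the latter equations with $\operatorname{rank}B=r$ and $\operatorname{rank}C=s$ takes
$$\varphi(r,s)=(m_1-r)(k-r)+(m_2-s)(k-s)+rsW\tag{1}$$
constraints. Disconnecting the invisible block has a fixed cost, while the cost of keeping it connected grows with $W$.

The difficulty is that all equations share the same matrices $D_a$, so a degenerate choice of them can satisfy many equations at once. Lemma A.1 shows that such choices never carry enough probability to alter the count.

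### 3.2 Arbitrary Finite-State Tasks

We now remove the state labels and train the encoder and decoder. Put $m_1=q+(d-1)n$, $m_2=p+(d-1)n$, and $m=\max(m_1,m_2)$.

**Theorem 3.2 (Logarithmic threshold).** *Consider the trainable model with any target and $k\ge7m$.*

*(a) If $L\ge\ell+\log_d(k/m)$, typical interpolators generalize. Moreover, $\mathbb P(\mathcal E^{(L)}\le\delta^2)=\delta^{\Lambda+o(1)}$, where*
$$\Lambda=(d-1)nh+\min(p,q)\,h+\max(p,q)\,n .$$

*(b) If $L\le\log_d\frac{h}{3\max(p,q)}$, they memorize. In fact, $\mathbb P_\delta(\mathcal E^{(L+1)}\le\tau^2)=O(\tau)$ uniformly in $\delta,\tau\in(0,1]$.*

*Proof.* See Appendix B.2. □

In particular, accept/reject labels up to length $\log_d h+2n$ suffice for any $n$-state regular language. The number $\Lambda/2$ is the learning coefficient of singular learning theory (Watanabe, 2009). It grows linearly in $h$, although the network has about $dh^2$ parameters.

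The transition is not caused by a lack of capacity. Any labeling of the words of length at most $2j+1$ can be computed at width $(p+q)W_j$, by storing the prefix for $j$ steps and then the table of remaining labels. The network can thus fit arbitrary labels up to length about $2\log_d h$, twice the threshold.

### 3.3 Noisy Training

Let $\pi_\beta$ be the probability density proportional to $e^{-\beta\mathcal E^{(L)}}$ times the density of $\mathbb P$. The Langevin dynamics
$$d\theta_t=\beta^{-1}\nabla\log\pi_\beta(\theta_t)\,dt+\sqrt{2/\beta}\;d\mathsf W_t$$
is a perturbation of gradient flow that vanishes as $\beta\to\infty$.

**Corollary 3.1 (Generalization from every starting point).** *Under the generalization hypothesis of Theorem 3.1 or 3.2, for every $\theta_0$, $T$, and $\eta>0$,*
$$\lim_{\beta\to\infty}\lim_{t\to\infty}\Pr\big(\mathcal E^{(T)}(\theta_t)\le\beta^{-1+\eta}\big)=1 .$$

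*Proof.* See Appendix B.3. □

An inexact interpolator is a fixed point of gradient flow, so for large $\beta$ the process lingers near it for a long time. Above the threshold it nevertheless ends up generalizing. This is a form of length grokking driven by the volume of the solution set.

## 4 ALL INTERPOLATORS NEAR INITIALIZATION

A training algorithm need not return a typical interpolator. We therefore give a guarantee that depends only on how the weights have moved.

Let $G_a$ be the initial recurrent matrices, and let $c_0$ be the absolute constant of Lemma C.1. The *update rank* $\rho$ of a network is the largest number, over $a$, of singular values of $R_a-G_a$ that exceed $c_0\varepsilon$. Updates of operator norm at most $c_0\varepsilon$ have $\rho=0$. Rank-$r$ updates of any size have $\rho\le r$. Updates of Frobenius norm $x$ have $\rho\le x^2/(c_0\varepsilon)^2$.

**Theorem 4.1 (Uniform length generalization).** *There is an absolute constant $C_0$ such that, with probability at least $1-C_0e^{-h/C_0}$ over the $G_a$, the following hold simultaneously for all targets and all networks, with arbitrary $E$ and $O$.*

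*(a) If $L\ge n+C_0(\rho+\log h)$ and $\mathcal E^{(L)}=0$, the network is exact.*

*(b) Let $\kappa\ge\varepsilon$ bound all operator norms $\|R_a\|$ and $\|P_a\|$, and let $0<\gamma<\kappa^{-2}$. Then*
$$L\ge\frac{C_0}{1-\gamma\kappa^2}\Big(n+\rho+\log h\,\log\frac d{\gamma\varepsilon^2}\Big)\quad\Longrightarrow\quad\sum_{t=0}^\infty\gamma^t\mathcal E_t\le2\sum_{t=0}^L\gamma^t\mathcal E_t .$$

*Proof.* See Appendix C.2. □

Part (b) bounds the error at each length by an explicit multiple of the training loss. When $\kappa<1$ we may take $\gamma=1$, and the error summed over all lengths is at most twice the training loss.

Interpolators of small update rank exist for every target, since overwriting $n$ columns of each $G_a$ gives an exact network. The dependence on $\rho$ and $h$ cannot be improved for fixed $d$ and $n$ (proof in Appendix C.3).

**Proposition 4.1 (Sharpness).** *Almost surely, every target has an inexact interpolator in the trainable model with*

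*(i) $\rho\le n+L+2$, whenever $n+L+2\le h$;*

*(ii) $\rho\le2n$, whenever $W_L<k$.*

For a generic diagonal initialization, the proof of (ii) works whenever $\binom{L+d}{d}<k$. Such a guarantee then needs a horizon of order at least $h^{1/d}$. The logarithm therefore relies on the transitions not commuting.

## 5 CONCLUSION

Zero loss needs a horizon linear in the width to force length generalization in the worst case. A logarithmic horizon is necessary and sufficient for typical interpolators, and for all interpolators of bounded update rank. Both conclusions hold for every finite-state target and use only input–output labels.

The results of Section 3 concern vanishing loss at fixed width, and Theorem 3.1 leaves the boundary case $N_L=k-1$ undecided. We have not bounded the mixing time of Langevin dynamics or the update rank reached by noiseless gradient flow. All proofs use linearity in the hidden state.

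## A VOLUME ESTIMATES FOR THE INVISIBLE BLOCK

In Appendices A and B, constants may depend on everything except $\delta$, $\tau$, $\beta$, and the network parameters. Unmarked matrix norms are operator norms. We write $\Pi_S$ for the orthogonal projector onto $S$, and $\Pi_S^\perp=I-\Pi_S$.

Order words by length and then lexicographically, and regard $wa$ as a child of $w$. In this appendix, $m_1,m_2\ge1$ are arbitrary, $m=\max(m_1,m_2)$, and $k\ge7m$.

### A.1 A density bound for shared transitions

**Lemma A.1 (Bounded joint density).** *Let $D_1,\dots,D_d\in\mathbb R^{k\times k}$ be standard Gaussian, and let $U\in\mathbb R^{k\times m_1}$ and $V\in\mathbb R^{k\times m_2}$ be uniformly random orthonormal frames, all independent. If $m(W-2)\le k$, the matrices $X_w=U^\top D_wV$, over the first $W$ words, have a bounded joint density.*

*Proof.* **Counting descendants.** Number the words $1,\dots,W$. The children of node $i$ are $d(i-1)+2,\dots,di+1$. Call a node *internal* if it is the root or has a child among these $W$ nodes. Internal nodes form an initial segment. Let $\Delta_i$ count the proper descendants of $i$ among the $W$ nodes. We claim that
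$$m(i+\Delta_i+1)\le k\qquad\text{for every internal } i\ge2.\tag{2}$$
Since $\Delta_i$ is nondecreasing in $W$ and $k\ge7m$, we may assume $W\ge9$ when checking this. It suffices to find three nodes after $i$ that do not descend from it, for then $i+\Delta_i\le W-3$. There are $(d-1)(i-1)$ such nodes before the first child of $i$. This leaves $(d,i)=(2,2),(2,3),(3,2)$, where we use $\{3,6,7\}$, $\{4,5,8\}$, and $\{3,4,8\}$, respectively.

**Exposing the matrices.** We reveal the $D_a$ along orthogonal directions, as in Gaussian tridiagonalization (Trotter, 1984). First reveal $U$ and $V$. Put $Z_w=D_wV$, and let $S_w$ be the span of the columns of all $Z_v$ with $v<w$. At an internal node, take a QR factorization
$$\Pi_{S_w}^\perp Z_w=Q_wT_w,\qquad Q_w^\top Q_w=I_{m_2}.$$
At the root $T=I$, and (4) below shows inductively that $T_w$ is almost surely invertible.

At node $wa$, reveal $Y_{wa}=D_aQ_w$. So far $D_a$ has been revealed only on $S_w$, while $Q_w$ is known and orthogonal to $S_w$. Hence $Y_{wa}$ is standard Gaussian conditionally on the past. Moreover,
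$$Z_{wa}=D_a\Pi_{S_w}Z_w+Y_{wa}T_w.\tag{3}$$
The first term is already known, and its columns lie in $D_aS_w\subseteq S_{wa}$.

Equation (3) has two consequences. First, given the past, $X_{wa}$ is a translate of $(U^\top Y_{wa})T_w$, so its conditional density is $O(|\det T_w|^{-m_1})$. Second, if $wa$ is internal, then
$$|\det T_{wa}|\ge\zeta_{wa}|\det T_w|,\qquad \zeta_{wa}^2:=\det\big(Y_{wa}^\top\Pi^\perp_{S_{wa}+\operatorname{Im}U}Y_{wa}\big).\tag{4}$$
Because we projected away $\operatorname{Im}U$, the variables $\zeta_{wa}$ and $X_{wa}$ are conditionally independent.

If $wa$ has number $i$, then $\zeta_i$ is conditionally a product of independent variables $\chi_\nu,\dots,\chi_{\nu-m_2+1}$, where $\nu\ge k-m_1-m_2(i-1)$. Its moment of order $-\alpha$ is finite for $0\le\alpha\le\nu-m_2$. By (2), the conditional expectation of $\zeta_i^{-m_1\Delta_i}$ is bounded by a constant.

**Integrating backwards.** Fix Borel sets $\mathcal B_i$, and compute $\Pr(X_i\in\mathcal B_i\text{ for all }i)$ by integrating out $Y_W,Y_{W-1},\dots,Y_2$ in this order. We claim that step $i$ leaves a factor at most
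$$O(\operatorname{vol}\mathcal B_i)\prod_v\zeta_v^{-m_1},$$
where $v$ ranges over the proper ancestors of $i$ other than the root.

Indeed, when step $i$ is reached, the only factors depending on $Y_i$ are the indicator of $X_i\in\mathcal B_i$ and, if $i$ is internal, the factor $\zeta_i^{-m_1\Delta_i}$ left by its descendants. They are conditionally independent. The second has bounded expectation. The density bound and (4) give the claimed bound on the first.

Only the root remains. The matrix $U^\top V$ is distributed as a corner of a Haar orthogonal matrix. Its density on $\{\|X\|<1\}$ is proportional to $\det(I-X^\top X)^{(k-m_1-m_2-1)/2}$ (Eaton, 1989), which is bounded. The probability is therefore $O(\prod_i\operatorname{vol}\mathcal B_i)$, uniformly in the sets. □

### A.2 The volume of approximate solutions

Let $\mathcal Z(\delta)$ be the set of triples $(B,C,D)$ with $\|B\|,\|C\|,\|D_a\|\le1$ and $\|BD_wC\|\le\delta$ for the first $W$ words. Let $\varphi$ be as in (1), on integers $0\le r\le m_1$ and $0\le s\le m_2$. Similar exponents arise for products of independent matrices (Aoyagi & Watanabe, 2005). We count singular values on a logarithmic scale, following Zheng & Tse (2003).

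**Lemma A.2 (Volume dichotomy).** *Let $0<\eta\le1$ and $\mu=\min(m_1,m_2)\,k$.*

*(a) Suppose $W=\lceil k/m\rceil+1$. Then $\operatorname{vol}\mathcal Z(\delta)\le\delta^{\mu-o(1)}$, and the part of $\mathcal Z(\delta)$ where $\|B\|\|C\|\ge\delta^{1-\eta}$ has volume at most $\delta^{\mu+\eta-o(1)}$.*

*(b) Suppose $m_1=m_2$ and $mW\le k+m-2$. Let $\lambda=\min\varphi$, and let $w^+$ be word number $W+1$. Then $\operatorname{vol}\mathcal Z(\delta)\ge c\delta^\lambda$, and the part where $\|BD_{w^+}C\|\le\delta^\eta$ has volume at most $\delta^{\lambda+\eta-o(1)}$.*

*Proof.* **A common upper bound.** On the unit balls, volume is comparable to standard Gaussian probability. Under that law, the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $B$ and $\sigma'_1\ge\sigma'_2\ge\cdots$ of $C$ are independent of the uniformly distributed singular frames $U,V$ in $\mathbb R^k$. The density of the $\sigma_i$ is proportional to
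$$e^{-\sum_i\sigma_i^2/2}\prod_i\sigma_i^{k-m_1}\prod_{i<j}(\sigma_i^2-\sigma_j^2)\ \le\ \prod_i\sigma_i^{\alpha_i-1},\qquad\alpha_i=k+m_1-2i+1 .$$
The same holds for $C$, with $\alpha'_j=k+m_2-2j+1$.

Partition $[0,1]$ into $[0,\delta]$ and dyadic pieces of $(\delta,1]$. This divides the singular values into $\delta^{-o(1)}$ cells. In one cell, write the upper endpoints as $\delta^{x_i}$ and $\delta^{y_j}$, where $x$ and $y$ are nondecreasing sequences in $[0,1]$.

Membership in $\mathcal Z(\delta)$ implies $\sigma_i\sigma'_j|(X_w)_{ij}|\le\delta$ and $|(X_w)_{ij}|\le1$. Hence
$$|(X_w)_{ij}|\le4\delta^{(1-x_i-y_j)_+}.$$
Lemma A.1 applies in both cases, so the cell contributes $O(\delta^I)$, where
$$I=\sum_i\alpha_ix_i+\sum_j\alpha'_jy_j+W\sum_{i,j}(1-x_i-y_j)_+ .$$
Put $r(t)=\#\{i:x_i\le t\}$ and $s(t)=\#\{j:y_j\le1-t\}$. Since $\sum_{i>r}\alpha_i=(m_1-r)(k-r)$, and likewise for $\alpha'$,
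$$I=\int_0^1\varphi\big(r(t),s(t)\big)\,dt.\tag{5}$$
The set of $t$ with $r(t)s(t)\ge1$ has length $u=(1-x_1-y_1)_+$.

**Part (a).** By the symmetry of $\varphi$, assume $m_1\le m_2=m$. Using $W\ge1+k/m$ and expanding gives
$$\varphi(r,s)-\mu\ \ge\ (r+s-m)^2+(m-r)(m-s)\Big(\frac km-1\Big).$$
The right side is nonnegative and vanishes only at $(0,m)$ and $(m,0)$. Since $\varphi$ is integer-valued, (5) gives $I\ge\mu+u$. If $\|B\|\|C\|\ge\delta^{1-\eta}$, then $u\ge\eta$. Summing over cells proves (a).

**Part (b), upper bound.** Here $\varphi(1,m)=mk+mW-k-m+1\le mk-1$, whereas $\varphi\ge mk$ when $rs=0$. Thus
$$I\ge\lambda+1-u=\lambda+\min(1,x_1+y_1).$$
Lemma A.1 also applies to $W+1$ words. The extra constraint gives $|(X_{w^+})_{11}|\le4\delta^{(\eta-x_1-y_1)_+}$, and the other entries of $X_{w^+}$ have magnitude at most $1$. The total exponent is therefore at least $\lambda+\eta$.

**Part (b), lower bound.** Take a minimizer $(r,s)$ of $\varphi$, so $r,s\ge1$. Triples with $\operatorname{rank}B=r$ and $\operatorname{rank}C=s$ form a manifold of codimension $(m-r)(k-r)+(m-s)(k-s)$. Work on the open part where the first $r$ rows $U^\top$ of $B$ are independent, as are the first $s$ columns $V$ of $C$. There the equations $BD_wC=0$ reduce to the $rsW$ equations $X_w=U^\top D_wV=0$.

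We exhibit a regular solution. By (2) and $k\ge 2m$, there is room for mutually orthogonal orthonormal frames $U$ and $Z_w$, one $Z_w$ with $s$ columns for each internal node. Let $V$ be the frame of the root. Set $D_aZ_w=Z_{wa}$ when $wa$ is internal, and let $D_a$ vanish on the orthogonal complement of those $Z_w$. Then every $X_w$ is zero, and $D_aU=0$.

Adding $UY$ to $V$ changes only the root's $X$, by $Y$. Adding $UYZ_w^\top$ to $D_a$ changes only $X_{wa}$, by $Y$. The equations therefore have independent differentials, and their solutions contain a manifold of codimension $\lambda$. After scaling, it meets the open unit balls. A tube of radius $c\delta$ around a compact piece of it lies in $\mathcal Z(\delta)$ and has volume of order $\delta^\lambda$. □

## B PROOFS FOR TYPICAL INTERPOLATORS

Assume $\eta\le1$, and put $\Gamma=\log(1/\delta)$. The probability that $\|\theta\|_F>\Gamma$ is smaller than every power of $\delta$, so we discard that event in upper bounds.

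We use two further facts. The density of $\mathbb P$ is bounded above, and is bounded below on compact sets. Also, dividing $(B,C,D)$ by a fixed power of $\Gamma$ shrinks every product $BD_wC$ and changes volumes by a factor $\delta^{o(1)}$. This lets us apply Lemma A.2 to triples of norm $\Gamma^{O(1)}$.

### B.1 Proof of Theorem 3.1

Define $\psi(a)=A_a$ for a letter and $\psi(bwa)=B_aD_wC_b$ for longer words. Splitting a block product at its visits to the visible block gives
$$f_\theta(w)=\sum_{w=u_1\cdots u_j}\psi(u_j)\cdots\psi(u_1),$$
summed over factorizations into nonempty words. Thus $f_\theta(w)-\psi(w)$ is a polynomial in the values of $\psi$ on shorter words. On nonempty words of length at most $T$, the map $\psi\mapsto f_\theta$ is therefore a polynomial bijection with polynomial inverse. The target corresponds to $\psi(a)=P_a$ and $\psi=0$ on longer words. Both maps are locally Lipschitz, so
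$$\mathcal E^{(T)}\asymp\sum_a\|A_a-P_a\|^2+\sum_{|w|\le T-2}\|BD_wC\|^2\tag{6}$$
whenever either side is at most $1$.

Take $m_1=m_2=m=dn$, and note that $N_L=m(W_{L-2}-1)$.

**Generalization.** If $N_L\ge k$, then $W_{L-2}\ge\lceil k/m\rceil+1$. Put $\Lambda=dn^2+mk$. The networks with $A_a=P_a$ and $B=0$ are exact and form an affine space of codimension $\Lambda$. Hence
$$\mathbb P(\mathcal E^{(L)}\le\delta^2)\ge c\delta^\Lambda.\tag{7}$$

Suppose $\mathcal E^{(L)}\le\delta^2$ but $\mathcal E^{(T)}>\delta^{2-\eta}$. By (6), the blocks $A_a$ lie in a set of volume $O(\delta^{dn^2})$. For small $\delta$, the rescaled triple lies in $\mathcal Z(\delta)$. It also satisfies $\|B\|\|C\|\ge\delta^{1-\eta/3}$, since otherwise (6) would give $\mathcal E^{(T)}\le\delta^{2-2\eta/3-o(1)}$. Lemma A.2(a) yields
$$\mathbb P\big(\mathcal E^{(L)}\le\delta^2,\ \mathcal E^{(T)}>\delta^{2-\eta}\big)\le\delta^{\Lambda+\eta/3-o(1)}.\tag{8}$$
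Dividing by (7) proves generalization.

**Memorization.** If $N_L\le k-2$, then Lemma A.2(b) applies with $W=W_{L-2}$, and $w^+$ has length $L-1$. Together with (6), it gives
$$\mathbb P(\mathcal E^{(L)}\le\delta^2)\ge c\delta^{dn^2+\lambda},\qquad\mathbb P\big(\mathcal E^{(L)}\le\delta^2,\ \mathcal E^{(L+1)}<\delta^\eta\big)\le\delta^{dn^2+\lambda+\eta/2-o(1)}.$$
The ratio of the second probability to the first tends to zero. □

### B.2 Proof of Theorem 3.2

No visible subspace is given in the trainable model. We construct one from the network's short rollouts, using prefix and suffix bases as in automaton minimization (Berstel & Reutenauer, 2011).

**Coordinates.** Choose a basis of $\mathbb R^n$ greedily, first from the columns of $E_\star$ and then, level by level, from the images of chosen vectors under the $P_a$. The words used have length at most $\ell_{\rm in}$. Let $F\in\mathbb R^{h\times n}$ collect the corresponding columns of the network's matrices $R_wE$. By construction, the columns of
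$$\hat F=[E,R_1F,\dots,R_dF]$$
are the $n$ columns of $F$ and $m_2$ others, which form a matrix $\bar F$.

Dually, choose $\Phi\in\mathbb R^{n\times h}$ from the rows of $OR_w$ with $|w|\le\ell_{\rm out}$. The rows of $\hat\Phi=[O;\Phi R_1;\dots;\Phi R_d]$ are those of $\Phi$ and $m_1$ others, which form $\bar\Phi$.

The entries of $H=\Phi F$ are outputs on training words, and their target values form an invertible matrix. Thus $H^{-1}$ is bounded when the loss is small. The matrix $Q=I-FH^{-1}\Phi$ projects onto $\ker\Phi$ along $\operatorname{Im}F$.

Choose a basis $K\in\mathbb R^{h\times k}$ of $\ker\Phi$ with $JK=I_k$, where $J$ selects $k$ rows. Selecting a minor of maximal absolute value makes all entries of $K$ at most $1$ in magnitude, by Cramer's rule. There are finitely many choices of $J$, so we treat one at a time. Define
$$\xi=(H^{-1}\Phi\bar F,\ OF),\qquad B=\bar\Phi K,\qquad C=JQ\bar F,\qquad D_a=JQR_aK .$$

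**The coordinates determine the network.** The matrix $g=[F,K]$ has inverse $[H^{-1}\Phi;\,JQ]$. In this basis,
$$g^{-1}E=\begin{pmatrix}E'\\ C_{\rm in}\end{pmatrix},\qquad g^{-1}R_ag=\begin{pmatrix}A_a&H^{-1}B_a\\C_a&D_a\end{pmatrix},\qquad Og=(O',B_{\rm out}).\tag{9}$$
The blocks are read off as follows.

- We have $O'=OF$ and $[E',A_1,\dots,A_d]=H^{-1}\Phi\hat F$. These consist of $\xi$ and $n$ fixed unit vectors.
- The columns of $[C_{\rm in},C_1,\dots,C_d]=JQ\hat F$ are those of $C$ and $n$ zero columns.
- The rows of $[B_{\rm out};B_1;\dots;B_d]=\hat\Phi K$ are those of $B$ and $n$ zero rows.

If $\phi$ is a row of $\Phi$, then $\phi K=0$, so $\phi R_aF=\phi FA_a$. By induction, each row of $H$ is a row of some $O'A_w$, and $H$ is a polynomial in $\xi$.

It follows that $\theta\mapsto(F,K,\xi,B,C,D)$ has a rational left inverse. Since $K$ has $nk$ free entries and $\xi$ has $n(m_2+q)$, the number of coordinates is
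$$hn+nk+n(m_2+q)+(m_1+m_2)k+dk^2=(p+q)h+dh^2=\dim\theta .$$
The map is therefore a diffeomorphism onto an open set. On the region under consideration, the coordinates, $H^{-1}$, and $g^{-1}$ all have norm $\Gamma^{O(1)}$. The Jacobian of the inverse map is a polynomial in these quantities, so it is at most $\delta^{-o(1)}$.

**Small loss constrains the coordinates.** Since $KJQ=Q$,
$$BD_wC=\bar\Phi\,QR_{a_t}Q\cdots QR_{a_1}Q\,\bar F .$$
Expanding each $Q$ expresses this as a fixed polynomial in $H^{-1}$ and in outputs on words of length at most $|w|+\ell$. The polynomial vanishes at the target's outputs, because the width-$n$ target network has $Q=0$. Likewise, $\xi$ is a smooth function of outputs on words of length less than $\ell$. Call its target value $\xi_\star$. Then $\mathcal E^{(L)}\le\delta^2$ implies
$$\|\xi-\xi_\star\|=O(\delta),\qquad\|BD_wC\|=O(\delta)\quad(|w|\le L-\ell).\tag{10}$$

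**The coordinates control all lengths.** By (9), $f_\theta(w)$ equals $O'A_wE'$ plus terms that each contain a factor from $B$ and a factor from $C$. At $\xi=\xi_\star$, the network $(E',A,O')$ is the target in another basis. On the low-loss region we therefore have
$$\sqrt{\mathcal E^{(T)}}\le\Gamma^{O(1)}\big(\|\xi-\xi_\star\|+\|B\|\|C\|\big).\tag{11}$$

**Part (a).** The target padded with zeros has $\xi=\xi_\star$, $B=0$, and $C=0$. Near it, each of $\{\xi=\xi_\star,B=0\}$ and $\{\xi=\xi_\star,C=0\}$ is a manifold of exact networks. The smaller of their codimensions is
$$n(m_2+q)+\min(m_1,m_2)\,k=\Lambda,$$
which gives (7).

The hypothesis on $L$ gives $W_{L-\ell}\ge d^{L-\ell}+1\ge\lceil k/m\rceil+1$. By (10), the change of variables, and Lemma A.2(a), we get $\mathbb P(\mathcal E^{(L)}\le\delta^2)\le\delta^{\Lambda-o(1)}$. If also $\mathcal E^{(T)}>\delta^{2-\eta}$, then (11) forces $\|B\|\|C\|\ge\delta^{1-\eta/3}$ for the rescaled triple. The second bound of Lemma A.2(a) gives (8). This proves (a).

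**Part (b).** Put $W=W_L+1$. Since $W_L\le2d^L-1$, the hypothesis gives $\max(p,q)(W+1)\le h$.

Take polar decompositions $O=(OO^\top)^{1/2}U^\top$ and $E=V(E^\top E)^{1/2}$. The frames are uniform and independent of the positive factors. Apply Lemma A.1 with $(m_1,m_2,k)$ replaced by $(q,p,h)$. The joint density of $f_\theta(w)$ over the first $W$ words is at most a constant times
$$\mathbb E\det(OO^\top)^{-pW/2}\ \mathbb E\det(E^\top E)^{-qW/2}.$$
This is finite because $pW\le h-q$ and $qW\le h-p$. Hence
$$\mathbb P\big(\mathcal E^{(L)}\le\delta^2,\ \mathcal E^{(L+1)}\le\tau^2\big)=O(\delta^{pqW_L}\tau^{pq}).$$

For the denominator, choose $E$ and $R$ so that the $pW_L\le h$ columns of $R_wE$, $|w|\le L$, are distinct unit vectors, and choose $O$ to interpolate. Varying $O$ moves the training outputs in every direction. The output map is thus a submersion at this point, and $\mathbb P(\mathcal E^{(L)}\le\delta^2)\ge c\delta^{pqW_L}$. Dividing gives the stated bound, and $\tau=\delta^{\eta/2}$ gives memorization. □

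### B.3 Proof of Corollary 3.1

Roberts & Tweedie (1996, Theorem 2.1) show that the Langevin diffusion of a smooth positive density $\pi$ converges to $\pi$ in total variation from every starting point, provided $\langle\theta,\nabla\log\pi\rangle\le a\|\theta\|^2+b$ for some constants $a,b$. Each $f_\theta(w)$ is homogeneous in the free parameters, and $\langle f-f_\star,f\rangle\ge-\|f_\star\|_F^2/4$. By Euler's identity, $\langle\theta,\nabla\mathcal E^{(L)}\rangle$ is bounded below, so the condition holds.

By (7), the normalizing constant of $\pi_\beta$ is at least $c\beta^{-\Lambda/2}$. Put $\delta=\beta^{-1/2}\log\beta$. For large $\beta$ we have $\delta^{2-\eta}\le\beta^{-1+\eta}$. Splitting at loss $\delta^2$ and using (8),
$$\pi_\beta\big(\mathcal E^{(T)}>\beta^{-1+\eta}\big)\le O(\beta^{\Lambda/2})\big(\delta^{\Lambda+\eta/3-o(1)}+e^{-\log^2\beta}\big)\longrightarrow0.\qquad\square$$

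## C PROOFS FOR INTERPOLATORS NEAR INITIALIZATION

All implicit constants in this appendix are absolute.

### C.1 Expansion survives training

Lubotzky & Zelmanov (2008) obtain dimension expansion from a lower bound on how far projectors are moved. We use that idea while tracking singular values, so that the conclusion tolerates perturbations.

**Lemma C.1 (Robust expansion).** *There is an absolute $c_0\in(0,1)$ such that, with probability $1-O(e^{-\Omega(h)})$, the following holds for every network of update rank $\rho$ and every subspace $S\subseteq\mathbb R^h$ of dimension $i$. The matrix*
$$M_R(S)=[\Pi_S^\perp R_1\Pi_S,\ \Pi_S^\perp R_2\Pi_S]$$
*has at least $c_0\min(i,h-i)-2\rho$ singular values of size at least $c_0\varepsilon$.*

*Proof.* Scale so that $\varepsilon=1$. With the stated probability, $\|G_1\|,\|G_2\|\le3$. For $0<i<h$, put $j=\min(i,h-i)$ and $\nu=i(h-i)\ge jh/2$. For fixed $S$, we have $h\|M_G(S)\|_F^2\sim\chi^2_{2\nu}$. Hence, for $0<x<1$,
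$$\Pr\big(\|M_G(S)\|_F\le x\sqrt j\big)\le(ex^2)^\nu .$$

Rank-$i$ projectors have a $\sigma$-net in operator norm of size at most $(b/\sigma)^\nu$, with $b$ absolute (Szarek, 1982). Two such projectors differ by a matrix of rank at most $2j$. Passing to the net therefore changes $\|M_G(S)\|_F$ by at most $12\sigma\sqrt j$.

Take $x=13\sigma$ and a small absolute $\sigma$, so that the union bound $(169eb\sigma)^\nu$ is at most $e^{-\nu}$. Since $\nu\ge h-1$, summing over $i$ shows that, with the stated probability, $\|M_G(S)\|_F\ge\sigma\sqrt j$ for every $S$.

The matrix $M_G(S)$ has rank at most $2j$ and squared operator norm at most $18$. Its singular values below $\sigma/2$ contribute at most $\sigma^2j/2$ to the squared Frobenius norm. So at least $\sigma^2j/36$ of them are at least $\sigma/2$.

Set $c_0=\sigma^2/36$. Then $M_R(S)-M_G(S)$ is the sum of a matrix of rank at most $2\rho$ and one of norm at most $\sqrt2c_0\le\sigma/4$. Weyl's inequality finishes the proof. □

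Put $i_0=\lceil4\rho/c_0\rceil+1$. For $i_0\le i\le h-i_0$, the lemma supplies at least
$$j(i)=\big\lceil\tfrac{c_0}2\min(i,h-i)\big\rceil$$
such singular values. A sequence that increases by at least $j(i)$ at each step leaves this range after $O(\log h)$ steps: $i$ grows geometrically up to $h/2$, and $h-i$ then shrinks geometrically.

### C.2 Proof of Theorem 4.1

Run the network and the target together:
$$\tilde R_a=R_a\oplus P_a,\qquad\tilde E=[E;E_\star],\qquad\tilde O=(O,-O_\star).$$
Then $f_\theta(w)-f_\star(w)=\tilde O\tilde R_w\tilde E$.

**Part (a).** Let $V_t$ be the span of the columns of $\tilde R_w\tilde E$ for $|w|\le t$, and let $S_t=V_t\cap(\mathbb R^h\oplus0)$. By minimality, $V_{n-1}$ projects onto $\mathbb R^n$. Hence $V_t=V_{n-1}+S_t$ for $t\ge n-1$. For $t\ge n$ we have $\tilde R_aV_{n-1}\subseteq V_t$, so
$$V_{t+1}=V_t+\sum_aR_aS_t,\qquad S_{t+1}=S_t+\sum_aR_aS_t .$$

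Once the chain $S_t$ fails to grow, it is constant forever. It can grow at most $2i_0$ times from dimensions outside $[i_0,h-i_0]$. Inside that range its dimension increases by at least $\operatorname{rank}M_R(S_t)\ge j(\dim S_t)$. Both chains therefore stabilize by time $n+2i_0+O(\log h)\le L$.

Zero loss means that $\tilde OV_L=0$. Since $V_L$ contains every reachable state, the network is exact.

**Part (b).** Define
$$\mathcal T(Y)=\frac\gamma d\sum_a\tilde R_aY\tilde R_a^\top,\qquad X=\sum_{t\ge0}\mathcal T^t(\tilde E\tilde E^\top),\qquad\omega=\gamma\kappa^2<1 .$$
Then $\mathcal T(I)\preceq\omega I$, the series converges, and $\mathcal T(X)\preceq X$. Also,
$$\sum_{t\ge0}\gamma^t\mathcal E_t=\operatorname{tr}\big(\tilde OX\tilde O^\top\big),\qquad\sum_{t>L}\gamma^t\mathcal E_t=\operatorname{tr}\big(\tilde O\,\mathcal T^{L+1}(X)\,\tilde O^\top\big).$$
It suffices to prove $\mathcal T^{L+1}(X)\preceq X/2$.

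*The spectrum of $X$ occupies few scales.* Let $X'$ be its upper $h\times h$ block, with eigenvalues $\mu_1\ge\dots\ge\mu_h$. Fix $i_0\le i\le h-i_0$ with $\mu_i>0$, and let $S$ be spanned by the top $i$ eigenvectors. Then
$$X'\succeq\mu_i\Pi_S,\qquad X'\succeq\frac{\gamma\mu_i}d\sum_{a=1,2}R_a\Pi_SR_a^\top .$$
Lemma C.1 gives a subspace $S'\subseteq S^\perp$ of dimension $j(i)$ on which $\sum_{a=1,2}\|\Pi_SR_a^\top y\|^2\ge c_0^2\varepsilon^2\|y\|^2$.

Take $z=v+y$ with $v\in S$ and $y\in S'$, and write $|z|^2=z^\top X'z/\mu_i$. The first inequality gives $\|v\|\le|z|$. The second gives
$$c_0\varepsilon\|y\|\le\sqrt{d/\gamma}\,|z|+\sqrt2\,\kappa\|v\|\le2\sqrt{d/\gamma}\,|z| .$$
By the min–max principle,
$$\mu_{i+j(i)}\ge\mu_i/\Theta,\qquad\Theta=1+\frac{4d}{c_0^2\gamma\varepsilon^2}.$$
Iterating gives $\mu_{h-i_0}\ge\Theta^{-O(\log h)}\mu_{i_0}$. By interlacing, all but $2i_0+2n$ eigenvalues of $X$ lie in $[\mu_{h-i_0},\mu_{i_0}]$. The positive eigenvalues of $X$ are therefore covered by
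$$M=O(n+\rho+\log h\,\log\Theta)$$
intervals $[\nu,2\nu)$. The same bound is immediate if $2i_0>h$ or $\mu_{i_0}=0$.

*Few scales force rapid decay.* Let $g_\nu(x)=\nu x/(x+\nu)$. The matrix $g_\nu(X)$ is a parallel sum (see Ando, 1979), characterized by
$$z^\top g_\nu(X)z=\min_{u+v=z}\big(u^\top Xu+\nu\|v\|^2\big).$$
Apply this to $\tilde R_a^\top z=\tilde R_a^\top u+\tilde R_a^\top v$ and sum over $a$ with weights $\gamma/d$. For every splitting $z=u+v$,
$$z^\top\mathcal T(g_\nu(X))z\le u^\top Xu+\omega\nu\|v\|^2 .$$
Thus $\mathcal T(g_\nu(X))\preceq g_{\omega\nu}(X)$.

Let $Y=\sum_\nu g_\nu(X)$, summed over the left endpoints of the $M$ intervals, so that $0\preceq Y\preceq MX$. We always have $g_\nu\ge g_{\omega\nu}$, and for $x\in[\nu,2\nu)$,
$$g_\nu(x)-g_{\omega\nu}(x)\ge(1-\omega)\,x\,\frac{\nu x}{(x+\nu)^2}\ge\tfrac29(1-\omega)x .$$
Hence $Y-\mathcal T(Y)\succeq\frac29(1-\omega)X$. Apply $\mathcal T^t$ and sum over $t=0,\dots,L$. Since $\mathcal T^t(X)$ decreases with $t$,
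$$\tfrac29(1-\omega)(L+1)\,\mathcal T^{L+1}(X)\preceq Y\preceq MX .$$
The hypothesis on $L$ ensures $L\ge9M/(1-\omega)$, which completes the proof. □

### C.3 Proof of Proposition 4.1

For (i), overwrite the first $n+L+2$ columns of each $G_a$ so that the first $n+L+2$ coordinates span an invariant subspace. On it, run the target in parallel with a shift register of $L+2$ states whose output is nonzero only at length $L+1$. Add the two outputs.

For (ii), overwrite the first $n$ rows and columns to get $R_a=P_a\oplus D_a$, where $D_a$ is the remaining Gaussian block. The all-ones vector $x\in\mathbb R^k$ is almost surely cyclic for $D_1$. Since $W_L<k$, some $y\ne0$ is orthogonal to every $D_wx$ with $|w|\le L$. Set $E=[E_\star;xe_1^\top]$ and $O=(O_\star,e_1y^\top)$. The only nonzero entry of the error is $y^\top D_wx$. It vanishes up to length $L$, but by cyclicity it does not vanish on all words.

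If the $D_a$ are generic diagonal matrices, $x$ is still cyclic, and there are only $\binom{L+d}{d}$ distinct products $D_w$ with $|w|\le L$. The same argument then gives the claim made after the proposition. □
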